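# Finite convergence of moment expansions in robust optimal control under transversal switching

Claude

*Autonomous unpublished manuscript*

**Summary**

This study asks whether a rigorous moment expansion of a time-varying uncertainty can be free of conservatism at a finite order. We consider smooth nonlinear systems in which a box-bounded uncertainty enters through a state-independent matrix, under a regularity condition on the controls. Legendre moments are taken over the elapsed time interval, and the truncation error is enclosed in a ball whose radius is a multiple of the area of the error tube of a double integrator. If the switching functions of all worst-case disturbances have only simple zeros, we prove that the resulting finite-dimensional bound equals the true worst-case value from a finite order onwards, and we estimate this order. If the condition fails and the multiple is large enough, the gap is at least of order $N^{-8}$ at every order $N\ge2$, and this exponent is attained. Under the same switching condition at an optimal control, the conservative robust control problem attains the true optimal value. For planar systems satisfying a rank condition, the enclosures reproduce the entire reachable tube. Two analytical case studies illustrate the results.

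**KEYWORDS**

finite convergence, Markov moment problem, moment expansion, robust optimal control, set propagation

## 1 | INTRODUCTION

A robust control must satisfy its constraints for infinitely many disturbance signals. Numerical methods either simplify the dependence on the uncertainty, which may forfeit the guarantee [2], or enclose the reachable states in sets of a simple shape, which generally costs performance [3]. Houska, Li, and Chachuat [1] combined the two ideas, building on work in global optimal control [4,5]. They treat the first $N+1$ moments of the disturbance as uncertain parameters and enclose the effect of the remainder. Their approximation is conservative at every order, and it loses $O(N^{-1/2})$ in optimal value under a regularity condition on the constraints. Other general approaches also come with asymptotic guarantees. Examples are moment matching on short time steps [6,7] and relaxations based on occupation measures [8].

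In polynomial optimization, by contrast, the Lasserre hierarchy becomes exact at a finite order under standard optimality conditions [9]. Such behavior looks unlikely for the expansion in [1]. Its error sets have positive diameter for most moment vectors, and practical bounding arithmetics overestimate in proportion to this diameter. However, only moment vectors close to a worst case affect the final bound. A worst case is often bang-bang, and a bang-bang function with finitely many switches is determined by finitely many moments [10,11]. This suggests the following question: *do the error sets shrink fast enough near a worst case for the conservative bound to be exact?*

The closest results we know of concern superresolution in the Markov moment problem [12,13]. They bound the $L_1$-distance to a bang-bang function in terms of moment errors. This distance can be as large as the square root of the loss in objective value, as one sees by shifting a switch, so such estimates do not yield exactness. Exact finite parameterizations by switching times are also classical [14,15], but they require the switching structure to be established first. The bounds considered here are valid at every order $N\geq2$, whatever that structure is.

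This paper answers the question affirmatively for box-bounded additive uncertainty, provided that the relevant switching functions have only simple zeros and the moments are taken over the elapsed time. No second-order optimality condition, uniqueness of the worst case, or constraint qualification is needed. The main tool is an inequality that bounds the truncation error *linearly* by the first-order loss in objective value, with a factor $O(1/N)$.

Section 2 states the problem and the assumptions. Section 3 constructs the enclosure and proves the inequality. Section 4 establishes finite convergence, its converse, and limits that apply to any enclosure. Section 5 treats two examples, and Appendix A contains the polynomial constructions.

## 2 | PROBLEM FORMULATION AND PRELIMINARIES

Let $\xi[\cdot,u,w]$ denote the solution in $\mathbb R^{n_x}$ of
$$\dot x(s)=a(x(s),u(s))+B(s)w(s),\qquad x(0)=x_0,\qquad s\in[0,T].$$
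We consider the robust optimal control problem
$$\inf_{u\in\mathcal U}\ \max_{w\in\mathcal W}m(\xi[T,u,w])\quad\text{s.t.}\quad \max_{w\in\mathcal W}g_i(\xi[t,u,w],u(t))\le0,\quad t\in[0,T],\ i=1,\dots,n_g. \tag{1}$$
Constraints that do not involve the state are regarded as part of $\mathcal U$. The following assumptions hold throughout.

**Assumption 1.** The set $\mathcal W$ consists of all measurable $w:[0,T]\to[-1,1]^{n_w}$. The controls in $\mathcal U$ are measurable, with values in a compact set $U$.

**Assumption 2.** The functions $a$, $B$, $m$, and $g_i$ are smooth, and $a$ is globally Lipschitz-continuous in $x$, uniformly on $U$.

**Assumption 3.** Either $a_x(x,u)B(s)$ is independent of $u$, or the controls in $\mathcal U$ have a common Lipschitz constant.

The first alternative in Assumption 3 holds whenever the control enters additively, and it allows discontinuous controls.

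We give $\mathcal W$ the weak-* topology, in which it is compact, and write $X(t,u):=\{\xi[t,u,w]\mid w\in\mathcal W\}$. The space of polynomials of degree at most $N$ is $\mathcal P_N$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry an index. Primed constants may depend on the problem, but not on $N$.

### 2.1 | Moment expansion over the elapsed time

Let $\Phi_k$ be the Legendre polynomials on $[0,1]$. The moments of $w$ at time $t>0$ are
$$\sigma_k:=\int_0^1w(t\tau)\Phi_k(\tau)\,d\tau,\qquad k=0,\dots,N.$$
Their range $\Omega_N$ is a compact convex set independent of $t$. We call the set $\mathcal W_N(t,\sigma)$ of admissible disturbances on $[0,t]$ with moments $\sigma$ a *fiber*, and we define
$$X_N(t,u,\sigma):=\{\xi[t,u,w]\mid w\in\mathcal W_N(t,\sigma)\}.$$
For $t=T$, this is the discretization error set of [1], up to sign and translation. For $t<T$, the moments in [1] are still taken over $[0,T]$. Remark 1 explains why we depart from that choice.

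Given enclosures $\overline X_N\supseteq X_N$, we consider any bounding functions with
$$0\le\overline F_i^N(t,u,\sigma)-\max_{x\in\overline X_N(t,u,\sigma)}g_i(x,u(t))\le\kappa\operatorname{diam}\overline X_N(t,u,\sigma), \tag{2}$$
where $g_0:=m$ and $\kappa\ge0$ is fixed. This is the linear convergence condition of [1], with its constant made explicit. The conservative counterpart of (1) is
$$\inf_{u\in\mathcal U}\ \sup_{\sigma\in\Omega_N}\overline F_0^N(T,u,\sigma)\quad\text{s.t.}\quad\sup_{\sigma\in\Omega_N}\overline F_i^N(t,u,\sigma)\le0,\quad t\in(0,T],\ i=1,\dots,n_g. \tag{3}$$
The constraints at $t=0$ involve no uncertainty and are imposed directly.

### 2.2 | Switching functions

Let $G(t,s)$ be the transition matrix of $A(s):=a_x(\xi[s,u,w],u(s))$, and set $\Psi(s):=G(t,s)B(s)$. The derivative of $\xi[t,u,\cdot]$ at $w$ in the direction $v$ is $\int_0^t\Psi v\,ds$.

**Lemma 1.** *There is $L>0$, independent of $t$, $u$, and $w$, such that each column of $\Psi$ belongs to $W^{2,\infty}(0,t)$ and satisfies $|\ddot\Psi_j|\le L$. For fixed $u$, the quantities $\xi[t,u,w]$, $\Psi(s)$, and $\dot\Psi(s)$ are continuous in $(t,s,w)$.*

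**Proof.** The trajectories are uniformly bounded and uniformly Lipschitz. We have $\dot\Psi=G(t,\cdot)(\dot B-AB)$, and both factors are uniformly bounded and Lipschitz, the second by Assumption 3. If $w_k\to w$ weak-*, then $\int_0^sB(w_k-w)\,d\tau\to0$ uniformly in $s$. Gronwall's lemma then gives uniform convergence of the trajectories, and hence of $A$ and $G$. ∎

For a smooth function $g$ of the state at time $t$, the *switching functions* of $w$ are
$$\phi_{w,j}(s):=\nabla g(\xi[t,u,w])^{\mathsf T}\Psi_j(s),\qquad j=1,\dots,n_w.$$

**Definition 1.** A disturbance $w$ is *transversal* for $(t,u,g)$ if there are no $j$ and $s\in[0,t]$ with $\phi_{w,j}(s)=\dot\phi_{w,j}(s)=0$.

For a worst case, this is the usual regular switching condition, imposed on the closed interval. It excludes singular arcs and chattering. It also excludes functions $g$ of relative degree three or more with respect to a disturbance component.

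## 3 | AN ERROR ENCLOSURE THAT VANISHES NEAR WORST CASES

Let $k_s(\tau):=\max\{s-\tau,0\}$. Then $y_v(s):=\int_0^tk_sv\,d\tau$ is the position of a double integrator driven from rest by a scalar input $v$. We define
$$R_N(t,\sigma):=\sum_{j=1}^{n_w}\int_0^t\ \max_{w,w'\in\mathcal W_N(t,\sigma)}y_{w_j-w'_j}(s)\,ds, \tag{4}$$
and write $R_N[w]$ for its value at the moments of $w$. Each summand is the area of the position error tube of a double integrator.

This function is independent of the system and the control, and $R_N(t,\sigma)=t^3R_N(1,\sigma)$. Its integrand is determined by convex programs in $N+1$ variables. Indeed, for scalar $w$, the minimax theorem gives
$$\max_{w\in\mathcal W_N(t,\sigma)}\pm y_w(s)=\inf_{P\in\mathcal P_N}\Big\{\|\pm k_s-P\|_1+\int_0^tPw_\sigma\,d\tau\Big\}.$$
Here and below, $w_\sigma$ is an arbitrarily selected member of the fiber, so the last integral is linear in $\sigma$. One may take Markov's bang-bang representative, which has at most $N+1$ switches per component and can be computed algebraically [10,16].

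**Proposition 1.** *Let $N\ge2$. The function $R_N(t,\cdot)$ is concave and upper semicontinuous, and it vanishes exactly when the fiber is a singleton. With $\mathbb B$ the closed unit ball,*
$$X_N(t,u,\sigma)\subseteq\overline X_N(t,u,\sigma):=\xi[t,u,w_\sigma]+L\,R_N(t,\sigma)\,\mathbb B. \tag{5}$$

**Proof.** A convex combination of members of two fibers lies in the fiber of the combined moments, which gives concavity. The integrand in (4) is upper semicontinuous in $\sigma$ by weak-* compactness, and Fatou's lemma extends this to the integral. The singleton statement holds because $y_v=0$ implies $v=0$.

Let $v$ be a component of the difference of two members of a fiber. Since $v$ is orthogonal to $\mathcal P_1$, both $y_v$ and $\dot y_v$ vanish at $0$ and $t$. Therefore,
$$\int_0^t\psi v\,ds=\int_0^t\ddot\psi\,y_v\,ds\qquad\text{for all }\psi\in W^{2,\infty}(0,t). \tag{6}$$
Applying (6) to the columns of $\Psi$ along the segment from $w_\sigma$ to $w$ proves (5). ∎

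From now on, (3) is formed with the enclosures (5). To analyze them, we introduce the local resolution of $\mathcal P_N$ on $[0,t]$ and the loss of a scalar disturbance relative to a function $\phi$:
$$\Delta(s):=\frac{\sqrt{s(t-s)}}N+\frac t{2N^2}\le\frac tN,\qquad d_\phi(w):=\int_0^t(|\phi|-\phi w)\,ds\ge0.$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $N\ge2$, $\phi\in W^{2,\infty}(0,t)$, and $\mu>0$ with $\mu\ge C_0\|\ddot\phi\|_\infty$. Define*
$$D:=\{s\in[0,t]\mid|\phi(s)|+\Delta(s)|\dot\phi(s)|<\mu\Delta(s)^2\}.$$
*Then every scalar disturbance with $|w|\le1$ satisfies*
$$R_N[w]\le C_0\Big(\frac{d_\phi(w)}\mu+\int_D\Delta^2\,ds\Big). \tag{7}$$

If $\phi$ has only simple zeros, then $D$ is empty for some $\mu$ of order $N$. The constant $C_0$ does not depend on the number of zeros.

The proof combines the positivity argument behind the Chebyshev–Markov inequalities [10] with localized approximations of $k_s$, a standard device in constrained approximation [17,18]. The version we need is proved in Appendix A.

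**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Let $N\geq2$ and $\mu>0$ with $\mu\ge C_1\|\ddot\phi\|_\infty$, define $D$ as above, and set $n:=\lfloor(N-2)/5\rfloor$. Then there are a continuous function $h:[0,t]\to[0,1]$ and polynomials $\pi_s\in\mathcal P_n$, $P_s\in\mathcal P_{4n+2}$, continuous in $s$, such that, on $[0,t]$,*
$$\pi_s\ge0,\qquad\int_0^t\pi_s(\tau)\,ds\le C,\qquad|k_s-P_s|\le C\pi_s\Delta^2h,$$
*and $\Delta^2h\le4|\phi|/\mu$ outside $D$.*

**Proof of Theorem 1.** Write $\phi=\ell+\int_0^t\ddot\phi(s)k_s\,ds$ with $\ell$ affine, and set
$$p:=\ell+\int_0^t\ddot\phi(s)P_s\,ds\in\mathcal P_{4n+2}.$$
For $C_0$ large enough, Lemma 2 gives $|\phi-p|\le\mu\Delta^2h/8$. Outside $D$, this implies $|\phi-p|\le|\phi|/2$, so $p$ and $\phi$ have the same sign there. On $D$, it implies $|p|\le2\mu\Delta^2$. Consequently,
$$\Delta^2h\le\frac{8|p|}\mu+\Delta^2\mathbf 1_D,\qquad d_p(w)\le\frac32d_\phi(w)+4\mu\int_D\Delta^2\,ds. \tag{8}$$

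Let $\hat w:=\operatorname{sign}p$. The polynomial $\pi_sp$ has degree at most $5n+2\le N$. Hence, every $w'$ in the fiber of $w$ satisfies
$$\int_0^t\pi_s|p|\,|\hat w-w'|\,d\tau=\int_0^t\pi_s(|p|-pw')\,d\tau=\int_0^t\pi_s(|p|-pw)\,d\tau.$$
For two members $w',w''$ of this fiber, we use $|w'-w''|\le|\hat w-w'|+|\hat w-w''|$ and the first part of (8) to obtain
$$y_{w'-w''}(s)=\int_0^t(k_s-P_s)(w'-w'')\,d\tau\le C\int_0^t\pi_s\Big(\frac{|p|-pw}\mu+\Delta^2\mathbf 1_D\Big)d\tau.$$
The right-hand side is independent of $w'$ and $w''$. Maximizing over them and integrating in $s$ gives
$$R_N[w]\le C\Big(\frac{d_p(w)}\mu+\int_D\Delta^2\,ds\Big).$$
The second part of (8) completes the proof. ∎

Taking $\phi=0$ in each component yields the uniform estimate
$$R_N(t,\sigma)\le C_0n_wt^3/N^2. \tag{9}$$
In particular, the enclosures (5) meet the convergence requirement of [1].

The converse results use a localized perturbation that leaves the moments unchanged. It is also constructed in Appendix A.

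**Lemma 3.** *Let $N\ge2$, $s_0\in[0,t]$, and $\delta:=\Delta(s_0)$. There are functions $\eta,v$ with $|v|\le\eta\le1$ such that $v$ is orthogonal to $\mathcal P_N$ and*
$$\int_0^t|s-s_0|^l\eta\,ds\le C\delta^{l+1}\ \ (l=0,1,2),\qquad\|y_v\|_1\ge\|\dot y_v\|_2^2\ge c\delta^3,$$
$$\|\dot y_v\|_\infty\le C\delta,\qquad\int_0^t|s-s_0|^l|\dot y_v|\,ds\le C\delta^{l+2}\ \ (l=0,1).$$

## 4 | EXACT ROBUST OPTIMAL CONTROL AT A FINITE ORDER

### 4.1 | Exactness of a single worst-case bound

Fix $u$, $t>0$, and a smooth function $g$, and set
$$J(w):=g(\xi[t,u,w]),\qquad V:=\max_{\mathcal W}J,\qquad M:=L\max_{X(t,u)}|\nabla g|.$$
Then $|\ddot\phi_{w,j}|\le M$, and (6) shows that $J$ varies by at most $MR_N$ on each fiber. For $\Lambda>0$ with $\Lambda\ge M$, it follows that
$$\overline V_N:=\sup_{\sigma\in\Omega_N}\{J(w_\sigma)+\Lambda R_N(t,\sigma)\}\ \ge\ \max_{w\in\mathcal W}\{J(w)+(\Lambda-M)R_N[w]\}\ \ge\ V. \tag{10}$$
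The next theorem shows that one quantity governs both exactness and its failure.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $N\ge2$, $\Lambda>0$, and $\Lambda\ge M$.*

*(i) Suppose that every $w$ with $J(w)\ge V-C_0n_w\Lambda t^3/N^2$ satisfies*
$$|\phi_{w,j}|+\Delta|\dot\phi_{w,j}|\ge2C_0\Lambda\Delta^2\quad\text{on }[0,t],\text{ for all }j. \tag{11}$$
*Then $\overline V_N=V$.*

*(ii) There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose that $c_0\Lambda\ge M$, and that some maximizer $w^*$ of $J$ satisfies*
$$|\phi_{w^*,j}(s_0)|+\Delta(s_0)|\dot\phi_{w^*,j}(s_0)|\le c_0\Lambda\Delta(s_0)^2$$
*for some $j$ and $s_0$. Then $\overline V_N\ge V+c'\Delta(s_0)^4$.*

**Proof.** (i) By Proposition 1 and compactness, $J+\Lambda R_N$ has a maximizer $w\in\mathcal W$. By (9), this maximizer is among the disturbances covered by the hypothesis. Put $d:=\sum_jd_{\phi_{w,j}}(w_j)$. Applying Theorem 1 to each component, with $\mu=2C_0\Lambda$ and $D=\emptyset$, gives
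$$\Lambda R_N[w]\le d/2.$$
Now let $\hat w_j:=\operatorname{sign}\phi_{w,j}$ and $w^\epsilon:=w+\epsilon(\hat w-w)$. Since $R_N$ is concave and nonnegative,
$$J(w^\epsilon)=J(w)+\epsilon d+o(\epsilon),\qquad R_N[w^\epsilon]\ge(1-\epsilon)R_N[w].$$
Maximality of $w$ therefore requires $d\le\Lambda R_N[w]$. Together, the two inequalities force $d=R_N[w]=0$. Thus $\overline V_N\le J(w)\le V$, and (10) gives equality.

(ii) Take $\eta$, $v$, and $\delta$ from Lemma 3. For $\alpha\in[0,1]$, obtain $w^\alpha$ from $w^*$ by multiplying its $j$th component by $1-\alpha\eta$. With $e_j$ the $j$th unit vector, $w^\alpha\pm\alpha ve_j$ are admissible and lie in the fiber of $w^\alpha$. Hence, $R_N[w^\alpha]\ge c\alpha\delta^3$.

By Gronwall's lemma, the map $w\mapsto\phi_{w,j}$ is Lipschitz from $L_1$ to $L_\infty$ on $\mathcal W$. Taylor's formula and Lemma 3 then give, with $\phi:=\phi_{w^*,j}$,
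$$V-J(w^\alpha)\le C\alpha\delta\big(|\phi(s_0)|+\delta|\dot\phi(s_0)|+M\delta^2\big)+C'\alpha^2\delta^2. \tag{12}$$
The first term is at most $2Cc_0\Lambda\alpha\delta^3$. For $c_0$ small enough, (10) yields
$$\overline V_N-V\ge c\Lambda\alpha\delta^3-C'\alpha^2\delta^2.$$
Choosing $\alpha$ to be a sufficiently small fixed multiple of $\delta$ proves the claim. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, the following alternative holds.*

*(a) If all maximizers of $J$ are transversal, there are $\varepsilon,\gamma>0$ such that*
$$|\phi_{w,j}|/T+|\dot\phi_{w,j}|\ge\gamma\quad\text{on }[0,t],\text{ for all }j, \tag{13}$$
*whenever $J(w)\ge V-\varepsilon$. Then $\overline V_N=V$ for all*
$$N\ge N_0:=\max\Big\{2,\ \frac{2C_0\Lambda T}\gamma,\ \Big(\frac{2C_0n_w\Lambda T^3}\varepsilon\Big)^{1/2}\Big\}. \tag{14}$$

*(b) If some maximizer is not transversal and $\Lambda\ge M/c_0$, then $\overline V_N-V\ge c'N^{-8}$ for all $N\ge2$.*

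**Proof.** The existence of $\varepsilon$ and $\gamma$ follows from Lemma 1 and compactness. Since $\Delta\le T/N$, condition (13) implies
$$|\phi_{w,j}|+\Delta|\dot\phi_{w,j}|\ge\gamma\Delta\ge(\gamma N/T)\Delta^2,$$
so Theorem 2(i) applies. For (b), apply Theorem 2(ii) at a degenerate zero and use $\Delta\ge t/(2N^2)$. ∎

For $\Lambda\ge M/c_0$, transversality is thus necessary and sufficient for finite convergence. Exactness can also be verified after the computation: if the supremum defining $\overline V_N$ is attained at a point with $R_N(t,\sigma)=0$, then $\overline V_N=J(w_\sigma)=V$.

### 4.2 | Exactness of the control problem and of the reachable tube

Let $u$ be feasible for (1), and let $\Gamma$ be the closure of its graph in $[0,T]\times U$.

**Definition 2.** The control $u$ has *transversal worst cases* if:

1. every maximizer of $m(\xi[T,u,\cdot])$ is transversal for $(T,u,m)$; and
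2. whenever $(t,\nu)\in\Gamma$ and $g_i(\xi[t,u,w],\nu)=0$ for some $i\ge1$, the disturbance $w$ is transversal for $(t,u,g_i(\cdot,\nu))$.

**Theorem 3.** *Let Assumptions 1–3 hold, and form (3) with the enclosures (5) and any bounding functions satisfying (2). Suppose that (1) has a minimizer $u^*$ with transversal worst cases. Then there is $C'$, independent of $\kappa$, such that for all $N\ge C'(1+\kappa)$ the problems (1) and (3) have the same optimal value, $u^*$ solves (3), and every solution of (3) solves (1).*

**Proof.** By (9), all enclosures lie in a fixed ball. Let $\ell_g>0$ bound the state gradients of $m$ and the $g_i$ on this ball, uniformly on $U$. With $\Lambda:=(\ell_g+2\kappa)L$, conditions (2) and (5) give
$$\overline F_i^N(t,u^*,\sigma)\le g_i(\xi[t,u^*,w_\sigma],u^*(t))+\Lambda R_N(t,\sigma).$$
Lemma 1 and compactness of $\Gamma\times\mathcal W$ provide $\varepsilon,\gamma>0$ such that (13) holds for every constraint and scenario with value at least $-\varepsilon$. After decreasing these constants, it also holds for the cost in every scenario within $\varepsilon$ of the worst case.

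Let $N\ge N_0$ as in (14), so that $\Lambda R_N\le\varepsilon/2$. Fix $i\ge1$ and $t>0$, and let $V\le0$ be the corresponding worst-case constraint value. If $V\le-\varepsilon/2$, the constraint in (3) holds immediately. Otherwise, every $w$ with $J(w)\ge V-\varepsilon/2$ satisfies (13), and Theorem 2(i) gives $\sup_\sigma\overline F_i^N\le V\le0$.

Thus $u^*$ is feasible for (3). By Corollary 1(a), its cost in (3) equals its cost in (1). All three assertions follow because (3) is conservative, and $N_0=O(1+\kappa)$ by (14). ∎

The sufficient condition (11) does not involve the curvature of $g$. This allows us to recover whole reachable sets, without assuming that they are convex.

**Theorem 4.** *Let Assumptions 1–3 hold with $n_x=2$. Suppose that, for each $j$, the vectors $B_j(s)$ and $\dot B_j(s)-a_x(x,\nu)B_j(s)$ are linearly independent for all $(s,x,\nu)\in[0,T]\times\mathbb R^2\times U$. Then there is an order $N_1$, independent of $t$ and $u$, such that*
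$$\bigcup_{\sigma\in\Omega_N}\overline X_N(t,u,\sigma)=X(t,u)\qquad\text{for all }N\ge N_1,\ t\in(0,T],\ u\in\mathcal U.$$

**Proof.** The trajectories remain in a compact set, and $G(t,s)^{-1}$ is uniformly bounded. By the rank condition, there is $\gamma>0$ such that (13) holds for $\lambda^{\mathsf T}\Psi_j$, for all unit vectors $\lambda$ and all $t,u,w,j$. Set $N_1:=\max\{2,2C_0LT/\gamma\}$.

Let $z\notin X(t,u)$. Since $X(t,u)$ is compact, we can choose a smooth $g$ equal to $-|x-z|$ near it. Then $M=L$, and Theorem 2(i) with $\Lambda=L$ gives
$$-|\xi[t,u,w_\sigma]-z|+LR_N(t,\sigma)\le-\operatorname{dist}(z,X(t,u))<0$$
for every $\sigma$. Hence, $z$ lies in none of the enclosures. The reverse inclusion is (5). ∎

### 4.3 | Limits that apply to every enclosure

The order in Theorem 3 grows linearly with $\kappa$. For nonlinear dynamics, this cannot be improved in general, even if the sets $X_N$ are known exactly.

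**Proposition 2.** *In the setting of Section 4.1, let $w^*$ maximize $J$. Suppose that $\phi_{w^*,j}(s_0)=0$ for some $j$ and $s_0\in(0,t)$, and that*
$$b_{w^*}(s_0)\ne0,\qquad\text{where }b_w(s):=a_{xx}(\xi[s,u,w],u(s))[B_j(s),B_j(s)].$$
*Then there are $c',C'>0$, independent of $\kappa$, such that*
$$\sup_{\sigma\in\Omega_N}\Big\{\max_{X_N(t,u,\sigma)}g+\kappa\operatorname{diam}X_N(t,u,\sigma)\Big\}>V\qquad\text{whenever }C'\le N\le c'\kappa.$$

**Proof.** Let $w$ be the disturbance $w^\alpha$ from the proof of Theorem 2(ii), with $\alpha=1$. Estimate (12) holds for any $s_0$ and gives $J(w)\ge V-O(\delta^2)$.

Put $z^\pm:=\xi[\cdot,u,w\pm ve_j]-\xi[\cdot,u,w]$. The functions $r^\pm:=z^\pm\mp B_j\dot y_v$ vanish at $0$ and satisfy $|\dot r^\pm|\le C'(|r^\pm|+|\dot y_v|)$. By Lemma 3 and Gronwall's lemma, $r^\pm=O(\delta^2)$. Expanding $a$ to second order, we find that $z:=z^++z^-$ satisfies
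$$\dot z=Az+b_w\dot y_v^2+O(\delta^2|\dot y_v|+\delta^4).$$
Since $\|w-w^*\|_1=O(\delta)$, Assumption 3 implies that $G(t,s)b_w(s)$ differs by $O(\delta+|s-s_0|)$ from its value at $(w^*,s_0)$. That value is nonzero. Variation of constants and Lemma 3 therefore give $|z(t)|\ge c'\delta^3-O(\delta^4)$.

The set $X_N$ belonging to $w$ has diameter at least $|z(t)|/2$. For large $N$, the supremum is thus at least $V-C'\delta^2+c'\kappa\delta^3$. The claim follows because $\delta$ is of order $1/N$. ∎

**Remark 1.** Suppose that moments over $[0,T]$ are used for a constraint that is active at some $t\in(0,T)$, with $B\not\equiv0$ on $[0,t]$. Extend a worst case by zero on $(t,T]$. Since $\Psi\not\equiv0$, arbitrarily small admissible changes on $[0,t]$ alter the state at time $t$. Their effect on the moments can be canceled by a small polynomial on $(t,T]$. The error set of this worst case thus has positive diameter for every $N$. A bounding function attaining the upper limit in (2), with $\kappa>0$, then rejects the control at every order. This is why the moments must be taken over the elapsed time.

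## 5 | ANALYTICAL CASE STUDIES

**A single-link robot arm.** In normalized units, consider
$$\dot x_1=x_2,\qquad\dot x_2=\sin x_1+u+\bar w\,w,$$
with a bounded measurable torque $u$ and a disturbance amplitude $\bar w>0$. The vectors $B=(0,\bar w)^{\mathsf T}$ and $a_xB=(\bar w,0)^{\mathsf T}$ are constant and independent, so Theorem 4 applies.

For a unit vector $\lambda_0$, the adjoint $\lambda(s):=G(t,s)^{\mathsf T}\lambda_0$ satisfies $e^{-T}\le|\lambda|\le e^T$, because $\|A\|\le1$. Moreover,
$$\phi=\bar w\lambda_2,\qquad\dot\phi=-\bar w\lambda_1,\qquad\ddot\phi=\phi\cos x_1.$$
We may therefore take $L=\bar we^T$ and $\gamma=\bar we^{-T}/\max\{1,T\}$. The enclosures reproduce the reachable tube for every control as soon as
$$N\ge\max\big\{2,\ 2C_0T\max\{1,T\}e^{2T}\big\}.$$
This order is independent of the disturbance amplitude and the torque limits. Theorem 3 also applies to any minimizer at which the cost and the active constraints have nonzero state gradients in their worst cases.

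**A degenerate worst case.** Consider $\dot x_1=w$, $\dot x_2=x_1$, $\dot x_3=x_2$, with $x_0=0$, $t=T=1$, and $g(x)=2x_3-(1-x_1)^2$. The unique worst case is $w^*=1$, and its switching function $(1-s)^2$ has a double zero. With $I:=\int_0^1(1-w)\,ds$, we have
$$V-J(w)=\int_0^1(1-s)^2(1-w)\,ds+I^2.$$

Fix $\Lambda\ge M/c_0$, and set $\mu:=C_0\max\{\Lambda,2\}$ and $\epsilon:=(\mu^2+\mu)N^{-4}$. The function $\phi(s):=(1-s)^2+\epsilon$ satisfies
$$\mu\Delta(s)^2\le\frac{2\mu(1-s)}{N^2}+\frac\mu{2N^4}\le\phi(s).$$
Theorem 1 thus gives $\Lambda R_N[w]\le d_\phi(w)$, and so
$$J(w)+\Lambda R_N[w]\le V+\epsilon I-I^2\le V+\epsilon^2/4.$$
Together with Corollary 1(b), this shows that $\overline V_N-V$ has exact order $N^{-8}$. The exponent in that corollary is therefore sharp.

## 6 | CONCLUSIONS

This paper has shown that a rigorous moment expansion can be exact at a finite order, for box-bounded additive uncertainty under Assumptions 1–3. With moments taken over the elapsed time, the error area of a double integrator provides a valid enclosure for the nonlinear system. Near a transversal worst case, this area is a small fraction of the first-order loss in objective value (Theorem 1). This yields an exactness criterion with a converse (Theorem 2), an exact counterpart for control problems with transversal worst cases (Theorem 3), and exact reachable tubes for planar systems under a rank condition (Theorem 4).

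The results concern the value of the finite-dimensional maximization over $\Omega_N$, which is generally nonconvex and must still be solved globally. We have not optimized $C_0$, established differentiability in $\sigma$, or tested an implementation. Enclosures adapted to singular arcs and to constraints of higher relative degree remain a subject for future work.

## APPENDIX A | LOCALIZED POLYNOMIAL CONSTRUCTIONS

Lemmas 2 and 3 are invariant under rescaling of time, so we take $t=2$. Write $\tau=1-\cos\theta_\tau$ with $\theta_\tau\in[0,\pi]$. Then $\Delta(\tau)=N^{-1}\sin\theta_\tau+N^{-2}\le3/4$. Define
$$\varrho(s,\tau):=1+N|\theta_s-\theta_\tau|.$$
We have $\varrho(s,\tau)\le\varrho(s,z)\varrho(z,\tau)$ and, with $\varrho=\varrho(s,\tau)$,
$$\Delta(\tau)\le\varrho\,\Delta(s),\qquad|s-\tau|\le\varrho^2\Delta(s),\qquad|s-\tau|\le\Delta(s)\ \Rightarrow\ \varrho\le10. \tag{A1}$$
The first inequality holds because the sine is 1-Lipschitz. The second follows by integrating $d\tau\le N\Delta(\tau)\,d\theta$. For the third statement, use
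$$|s-\tau|=2\sin\tfrac{\theta_s+\theta_\tau}2\,\sin\tfrac{|\theta_s-\theta_\tau|}2.$$
The last sine is at least $(\varrho-1)/(\pi N)$. The first is at least the last, and also at least $\frac12\sin\theta_s$. For $\varrho\ge2$, this gives $|s-\tau|\ge2(\varrho-1)\Delta(s)/(\pi(2+\pi))$, as required.

The same change of variables yields, for $l\ge3$ and $r\ge1$,
$$\int_0^2\varrho^{-2}\frac{d\tau}{\Delta(\tau)}\le2,\qquad\int_{\{\varrho\ge r\}}\varrho^{-l}\,d\tau\le2\Delta(s)\,r^{2-l}. \tag{A2}$$

Let $n=\lfloor(N-2)/5\rfloor$, so that $N/10\le n+1\le N$. With $r_n:=2^{-1/(n+1)}$, set
$$F(\theta):=\Big|\sum_{k=0}^nr_n^ke^{ik\theta}\Big|^2=\frac{|1-\frac12e^{i(n+1)\theta}|^2}{(1-r_n)^2+4r_n\sin^2(\theta/2)}.$$
On $[-\pi,\pi]$, this function is comparable to $N^2(1+N|\theta|)^{-2}$, with absolute constants. The function
$$\beta_s(\tau):=\frac{F(\theta_\tau-\theta_s)+F(\theta_\tau+\theta_s)}{F(0)+F(2\theta_s)}$$
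is an even trigonometric polynomial in $\theta_\tau$, and hence belongs to $\mathcal P_n$. The distance from $\theta_\tau+\theta_s$ to $2\pi\mathbb Z$ is at least $|\theta_\tau-\theta_s|$. Together with the Bernstein and Markov inequalities, this gives
$$\beta_s(s)=1,\qquad c\varrho^{-2}\le\beta_s(\tau)\le C\varrho^{-2},\qquad|\dot\beta_s(\tau)|\le C/\Delta(\tau). \tag{A3}$$

**Proof of Lemma 2.** Let $K\ge2$ be an absolute constant, to be fixed in Step 3, and take $C_1:=80K^2$.

*Step 1: interpolation nodes.* Let $Z$ be the set of local minimizers $z$ of $|\phi|$ on $[0,2]$ at which $|\dot\phi(z)|\ge\mu\Delta(z)/40$. Define
$$h(\tau):=\min\{1,\operatorname{dist}(\tau,Z)/\Delta(\tau)\},$$
with $h=1$ if $Z$ is empty.

For $z\in Z$ and $\varrho(z,\tau)<K$, (A1) gives $|\dot\phi(\tau)-\dot\phi(z)|\le\mu\Delta(z)/80$. Thus $\phi$ is strictly monotone on this interval, and $|\phi|$ has no other local minimizer there. Distinct points of $Z$ therefore satisfy $\varrho(z,z')\ge K$.

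We next show that $\Delta^2h\le4|\phi|/\mu$ at any $\tau\notin D$. This is clear if $|\phi(\tau)|\ge\mu\Delta(\tau)^2/4$. Otherwise, $|\dot\phi(\tau)|\ge3\mu\Delta(\tau)/4$, so $|\dot\phi|\ge\mu\Delta(\tau)/4$ throughout $[\tau-\Delta(\tau),\tau+\Delta(\tau)]\cap[0,2]$. Let $z$ minimize $|\phi|$ on this interval. By monotonicity,
$$|\phi(\tau)|\ge|\phi(\tau)-\phi(z)|\ge\mu\Delta(\tau)|\tau-z|/4.$$
Hence, $|\tau-z|<\Delta(\tau)$, and $z$ is a local minimizer on $[0,2]$. Since $\Delta(z)\le10\Delta(\tau)$, we have $z\in Z$. The displayed inequality now gives the required bound.

*Step 2: approximation of $k_s$.* Fix $s$, and define
$$H(\tau):=\frac{\int_\tau^2\beta_s^4}{\int_0^2\beta_s^4},\qquad f(\tau):=k_s(\tau)-(s-\tau)H(\tau),\qquad\omega(\tau):=\frac{\Delta(\tau)^2}{\Delta(s)\varrho(s,\tau)^2}.$$
By (A1) and (A3), the denominator of $H$ is at least $c\Delta(s)$. Then (A2) gives $|\mathbf 1_{\tau<s}-H(\tau)|\le C\varrho^{-6}$. It follows that $|f|\le C\Delta(s)\varrho^{-4}$ and $|\dot f|\le C\varrho^{-6}$ almost everywhere. Using (A1) again, we obtain
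$$|f|+\Delta|\dot f|\le C\omega,\qquad\omega(z)\le\varrho(z,\tau)^4\omega(\tau)\quad\text{for all }z,\tau.$$

*Step 3: correction at the nodes.* We seek $q=\sum_{z\in Z}\alpha_z\omega(z)\beta_z^4$ with $q=f$ on $Z$. Divide the equation at $z'$ by $\omega(z')$. The resulting linear system has unit diagonal and a right-hand side bounded by $C$. Its off-diagonal row sums are at most
$$C\sum_{z\ne z'}\varrho(z,z')^{-4}\le2C\sum_{k\ge1}(1+k(K-1))^{-4}.$$
Fix $K$ so that this is at most $1/2$. The system then has a unique solution, which is continuous in $s$ and satisfies $|\alpha_z|\le C$. By (A3),
$$|q(\tau)|+\Delta(\tau)|\dot q(\tau)|\le C\omega(\tau)\sum_{z\in Z}\varrho(z,\tau)^{-2}\le C\omega(\tau).$$

Set $P_s(\tau):=(s-\tau)H(\tau)+q(\tau)$, which has degree at most $4n+2$. The error $k_s-P_s=f-q$ is bounded by $C\omega$ and vanishes on $Z$. If $z\in Z$ and $|\tau-z|\le\Delta(\tau)$, then (A1) bounds its derivative between $z$ and $\tau$ by $C\omega(\tau)/\Delta(\tau)$. Thus $|k_s-P_s|\le C\omega h$ everywhere. With $\pi_s:=\beta_s/\Delta(s)$, the remaining assertions follow from (A2) and (A3). ∎

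**Proof of Lemma 3.** Write $\varrho=\varrho(s_0,\tau)$, $\beta=\beta_{s_0}$, and $\theta=\theta_\tau$. Define
$$\eta:=\varrho^{-7},\qquad\psi:=\beta^4\cos3N\theta,\qquad v:=c_1\frac{\sin\theta}{N\delta}\,\psi.$$
By (A1) and (A3), $|v|\le\eta$ for a small absolute constant $c_1>0$. For $P\in\mathcal P_N$, the cosine polynomial $P\beta^4\sin^2\theta$ has degree at most $2N$. Since $d\tau=\sin\theta\,d\theta$, it follows that $\int_0^2Pv\,d\tau=0$.

In particular, $\dot y_v(\tau)=\int_0^\tau v=-\int_\tau^2v$, so (A2) gives $|\dot y_v|\le2\delta\varrho^{-5}$. All upper bounds in the lemma now follow from (A1) and (A2).

For the lower bound, note that $\beta^8\sin^2\theta$ has degree less than $6N$. Hence,
$$\int_0^2\psi v\,d\tau=\frac{c_1}{2N\delta}\int_0^\pi\beta^8\sin^2\theta\,d\theta.$$
The set $\{\tau\in[0,2]\mid|\tau-s_0|\le\delta\}$ corresponds to a $\theta$-interval of length at most $18/N$. On this interval, $\beta\ge c$ and the integral of $\sin\theta$ is at least $\delta$. The Cauchy–Schwarz inequality thus gives $\int_0^2\psi v\,d\tau\ge c\delta$.

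By (A3) and the Bernstein and Markov inequalities, $|\dot\psi|\le C\varrho^{-5}/\delta$, so $\|\dot\psi\|_2^2\le C/\delta$. Since $\int_0^2\psi v=-\int_0^2\dot\psi\dot y_v$, we obtain $\|\dot y_v\|_2^2\ge c\delta^3$. Finally, $\|\dot y_v\|_2^2=-\int_0^2y_vv\le\|y_v\|_1$. ∎
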